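\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\No}{\mathbb{N}^{*}}
\newcommand{\spec}{\mathit{Spec}}
\newcommand{\class}[1]{\mathfrak{T}_{#1}}
\newcommand{\up}{{\uparrow}}

\begin{document}

\title{Combining any number of theories\\ by rounding cardinalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Combining any number of theories by rounding cardinalities}
\institute{}
\maketitle

\begin{abstract}
Call a finite or computably indexed family of many-sorted theories freely
combinable if one algorithm decides quantifier-free satisfiability in every
disjoint combination of copies of its members, however their sorts are
identified. We prove that a family is freely combinable if and only if its
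members admit a common way of rounding up the cardinalities of their models,
for which the rounded spectra are uniformly computable. The Nelson--Oppen
method is the case in which everything is rounded to $\aleph_0$. Every way of
rounding gives a sharp combination method. We also list all sharp symmetric
methods that are closed under combination, have a combination procedure, and
accept the theory of an $n$-element set for a computable set of values of $n$.
\end{abstract}

\section{Introduction}

A solver for Satisfiability Modulo Theories (\textbf{SMT}) contains decision
procedures for many first-order theories, and one query may use each of them
several times: arrays of integers, arrays of lists, lists of arrays.
\emph{Theory combination} asks when these procedures can be assembled into one
for the union of the theories. Some hypothesis is needed even for disjoint
signatures, since the union of two decidable theories can be
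undecidable~\cite{Bonacina}.

The best-known hypothesis is that of the Nelson--Oppen
method~\cite{NO,Oppen}: all theories are stably infinite.\footnote{The notions
used in our results are defined in Sections~\ref{sec:prelim}
and~\ref{sec:method}.} It is symmetric and is inherited by the combination, so
it handles any number of theories, but it excludes sorts that must be finite.
The shiny~\cite{shiny}, polite~\cite{polite,JB} and gentle~\cite{gentle}
methods admit such sorts by asking more of one theory and less of the other.
Sufficient conditions for many theories, including parametric ones, are given
in~\cite{Krstic,JB}.

Necessary conditions are recent. Przybocki, Toledo and Zohar~\cite{POPL} showed
that the classical methods, suitably stated, are \emph{sharp}: neither side can
be enlarged while the other is kept. They also found many new sharp methods,
and more were added in~\cite{closure,TZ}. These results concern two one-sorted
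theories, and all three papers leave the many-sorted case open. Moreover, the
sharpness of one method does not rule out entirely different ones. The designer
of a solver would like to know exactly which collections of theories can be
made to work together.

We answer this question for collections whose members may be used any number of
times, with their sorts identified freely. Our starting point is the two weak
properties in Toledo and Zohar's generalizations of shininess~\cite{TZ}. In an
\emph{$S$-restricted} theory, a model whose size is outside $S$ can be traded
for an infinite one. In an \emph{$S$-decidable} theory, we can tell which sizes
in $S$ are possible. In~\cite{TZ} each property is paired with a different
strong partner. Read together, however, they say that sizes can be rounded up
and that the rounded sizes can be observed. We turn this into the notion of a
\emph{rounded} theory and prove four results.

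\begin{enumerate}
\item Theories that are rounded with the same parameters can be combined in any
number, and the result is again rounded (Theorem~\ref{thm:combination}).
\item Conversely, if one algorithm decides all combinations of a finite or
computably indexed family, then its members are rounded with the same
parameters (Theorem~\ref{thm:complete}). If the family contains a theory with
an infinite public sort, such as arithmetic, it is enough that the algorithm
handles combinations that never identify two sorts of the same copy.
\item Every choice of parameters gives a sharp method
(Theorem~\ref{thm:sharp}).
\item Consider the sharp symmetric methods that are closed under combination,
have a combination procedure, and accept the theory of an $n$-element set for a
computable set of values of $n$. These are exactly the rounding methods of a
simple kind, which we call static (Theorem~\ref{thm:classification}).
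\end{enumerate}

The second result is the main one. It reduces a property of all networks of
theories to conditions on each theory separately, and the parameters act on
single cardinalities, however many sorts there are. It does not address
settings in which some theory may be used only once, as with the arbitrary
partner of a shiny theory.

Among the one-sorted instances of rounding are the symmetric methods
of~\cite{POPL} based on computable spectra (which improves on~\cite{Bonacina})
and on quasi-gentleness. Combining a theory with one copy of itself is studied
in~\cite{closure}. We take the technique of test theories from~\cite{POPL,TZ}.
Our proof of the converse treats combination as a constraint satisfaction
problem over cardinalities and retracts it onto a core. Cores are a standard
tool for finite templates~\cite{BJK}, and their existence for compact
structures goes back to Taylor~\cite{Taylor}. The main work here is to make
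this retraction effective when the spectra themselves are not computable.

Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:method} presents
the method, and Section~\ref{sec:complete} proves the converse.
Section~\ref{sec:sharp} proves sharpness and the classification, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $\No=\mathbb{N}\setminus\{0\}$, let $S_\omega=S\cup\{\aleph_0\}$, and let
$\K=\No_\omega$. Intervals $[m,n]$ are taken in $\K$, and a \textbf{tail} is an
interval $[n,\aleph_0]$ with $n$ finite. We regard $\K$ as a compact metrizable
space, in which finite points are isolated and the tails are the basic
neighborhoods of $\aleph_0$. Tuples are ordered coordinatewise, and maps on
$\K$ act on tuples coordinatewise. We use four more notations.
\begin{itemize}
\item For $a\in(\No)^k$, $\up a=\{x\in\K^k: x\geq a\}$.
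\item For $S\subseteq\No$, an \textbf{$S$-box} is a product of tails and of
singletons $\{s\}$ with $s\in S$.
\item The \textbf{truncation} $c_t$ fixes each $n\leq t$ and sends the rest of
$\K$ to $\aleph_0$.
\item For $y\in\K^k$ and $u\in\K$, $y[u]$ is $y$ with every $\aleph_0$ replaced
by $u$.
\end{itemize}

\subsection{Many-sorted logic}

A \textbf{signature} has finitely many sorts, equality on each of them, and
countably many function and predicate symbols, given effectively. A nonempty
list $\sigma_1,\dots,\sigma_k$ of its sorts is declared \textbf{public}. Only
these will be shared with other theories, and the reader may assume that all
sorts are public. A \textbf{theory} is a set of sentences. It is
\textbf{decidable} if satisfiability of quantifier-free formulas in its models
is decidable. From now on $\phi$ is always quantifier-free. We write $\T_{=n}$
for the one-sorted theory, over the empty signature, of sets with exactly $n$
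elements.

The \textbf{size} of a countable interpretation is the tuple in $\K^k$ of the
cardinalities of its public sorts. The \textbf{spectrum} $\spec_\T(\phi)$ is
the set of sizes of countable $\T$-interpretations that satisfy $\phi$. By the
L\"owenheim--Skolem theorem, it is nonempty if and only if $\phi$ is
$\T$-satisfiable.

\begin{lemma}\label{lem:closed}
Spectra are closed. Given $\phi$ and $a$, we can compute a formula whose
spectrum is $\spec_\T(\phi)\cap\up a$.
\end{lemma}
\begin{proof}
If $x$ is in the closure of the spectrum, then $\T$, $\phi$ and the cardinality
sentences describing $x$ are finitely satisfiable. By compactness and
L\"owenheim--Skolem they have a countable model. For the second claim, add to
$\phi$ disequalities between $a_j$ fresh variables of sort $\sigma_j$, for each
$j$.\qed
\end{proof}

A one-sorted theory is \textbf{stably infinite} if its nonempty spectra contain
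$\aleph_0$. It has \textbf{computable finite spectra} if
$n\in\spec_\T(\phi)$ is decidable for finite $n$, and it is \textbf{infinitely
decidable} if $\aleph_0\in\spec_\T(\phi)$ is decidable~\cite{CADE25}. If both
hold, it has \textbf{computable spectra}. For a computable $S\subseteq\No$, a
decidable one-sorted theory is \textbf{$S$-decidable} if $n\in\spec_\T(\phi)$
is decidable for $n\in S$, and \textbf{$S$-restricted} if every spectrum not
contained in $S$ contains $\aleph_0$~\cite{TZ}.

\subsection{Theory combination and its Galois connection}

Let $\T_1,\dots,\T_m$ be theories, not necessarily distinct, where $m\geq1$ and
$\T_i$ has $k_i$ public sorts. Take maps $\rho_i:[1,k_i]\to[1,k]$ whose images
cover $[1,k]$. The corresponding \textbf{combination} has public sorts
$\sigma_1,\dots,\sigma_k$. We obtain it by renaming apart the symbols and
private sorts of the $\T_i$, replacing the $j$-th public sort of $\T_i$ by
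$\sigma_{\rho_i(j)}$, and taking the union of the axioms. It is \textbf{strict}
if every $\rho_i$ is injective. Non-injective maps occur, for example, when
arrays are used with the same sort for indices and elements.

For $x\in\K^k$ let $x\rho_i=(x_{\rho_i(1)},\dots,x_{\rho_i(k_i)})$. The
\textbf{join} of sets $A_i\subseteq\K^{k_i}$ is
$\{x\in\K^k: x\rho_i\in A_i\text{ for all }i\}$. The next lemma is the usual
argument with arrangements, known for two one-sorted theories as Fontaine's
lemma~\cite{gentle,POPL}.

\begin{lemma}\label{lem:fontaine}
The following hold, uniformly in the combination.
\begin{enumerate}
\item Given formulas $\phi_i$ of $\T_i$, we can compute a formula of the
combination whose spectrum is the join of the sets $\spec_{\T_i}(\phi_i)$.
\item Given a formula $\phi$ of the combination, we can compute finitely many
tuples $(\phi_1,\dots,\phi_m)$ such that its spectrum is the union of the
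corresponding joins.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\A_i$ is a $\T_i$-interpretation of size $x\rho_i$, for each $i$.
Take sets $D_l$ of cardinality $x_l$, and bijections from the $j$-th public
domain of $\A_i$ to $D_{\rho_i(j)}$. Transporting the $\A_i$ along them gives a
model of the combination of size $x$. Conversely, such a model restricts to a
$\T_i$-interpretation of size $x\rho_i$. This proves item~1 for the conjunction
of the $\phi_i$, with variables renamed apart.

For item~2, flatten $\phi$, put it in disjunctive normal form, and split on
which variables are equal. After substitution, each disjunct says that its
variables of the same sort are distinct, and otherwise consists of literals
$y=g(\bar z)$, $P(\bar z)$ and $\neg P(\bar z)$. For each variable $z$ of sort
$\sigma_l$ and each $j$ with $\rho_i(j)=l$, make a copy of $z$ in the $j$-th
public sort of $\T_i$. Let $\phi_i$ consist of the literals whose symbol
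belongs to $\T_i$, written with the copies of the appropriate sorts, and of all
disequalities between distinct variables of the same sort of $\T_i$, including
the copies. If $\A_i\vDash\phi_i$ for all $i$, the bijections above can be
chosen to send all copies of $z$ to one element. Hence the spectrum of the
disjunct is the join.\qed
\end{proof}

A \textbf{family} is a nonempty finite or infinite sequence of theories whose
signatures can be computed from their indices. It is \textbf{freely combinable}
if one algorithm, given the indices of $\T_1,\dots,\T_m$, the maps $\rho_i$ and
a formula, decides satisfiability in the combination. It is \textbf{strictly
combinable} if there is such an algorithm for strict combinations. For
one-sorted theories the two notions coincide.

For a set $X$ of decidable theories, let $G(X)$ be the set of decidable
theories all of whose combinations with a single member of $X$ are decidable.
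On one-sorted theories this is the antitone Galois connection of~\cite{POPL}.
We call $X$ a \textbf{sharp symmetric method} if $G(X)=X$. It is \textbf{closed
under combination} if it contains every combination of its members.

\section{The Rounding Method}\label{sec:method}

The method has two parameters. The first says how finite cardinalities are
rounded.

\begin{definition}
A \textbf{rounding map} is a function $f:\K\to\K$ with $f(n)\geq n$ for all $n$
and $f\circ f=f$. A \textbf{rounding scheme} is a sequence
$r=(r_t)_{t\in\mathbb{N}}$ of rounding maps, with finite ranges $K_t$, such
that:
\begin{enumerate}
\item $r_t\circ r_u=r_u\circ r_t=r_t$ whenever $t\leq u$;
\item $K_t$, and the restriction of $r_t$ to $K_{t+1}$, can be computed from
$t$.
\end{enumerate}
\end{definition}

The sets $K_t$ increase. Their union is $S_\omega$ for a computably enumerable
$S\subseteq\No$, and $r_t$ can be computed on $S_\omega$, uniformly in $t$.
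Each $r_t$ is continuous, as it sends all large numbers to $\aleph_0$. Since
$r_t(n)=r_t(r_{t+1}(n))\geq r_{t+1}(n)$, the values $r_t(n)$ stabilize as $t$
grows. The \textbf{limit} $f$ of the scheme is thus a rounding map with range
$S_\omega$, and $r_t\circ f=r_t$. It need not be computable.

The second parameter says whether $\aleph_0$ is kept, or is simulated by large
finite cardinalities.

\begin{definition}
An \textbf{end} of $r$ is an ultrafilter $p$ on $S_\omega$ of one of two kinds:
the principal ultrafilter at $\aleph_0$, denoted by $\infty$, or a
non-principal ultrafilter that contains a computable subset of $S$. We put
$V=S_\omega$ in the first case and $V=S$ in the second.
\end{definition}

In both cases, $p$ contains $V\cap[n,\aleph_0]$ for every finite $n$.

\begin{definition}\label{def:rounded}
A theory $\T$ with $k$ public sorts is \textbf{$(r,p)$-rounded} if its spectra
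$A=\spec_\T(\phi)$ satisfy the following conditions.
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=*]
\item For every $x\in A$, the set $\{u\in S_\omega: f(x)[u]\in A\}$ belongs to
$p$.
\item The finite set $r_t(A)$ can be computed from $\phi$ and $t$.
\item Given $\phi$ and $y\in V^k$, we can decide whether $y\in A$.
\end{enumerate}
The set of these theories is denoted by $\class{r,p}$. A family is
\textbf{uniformly $(r,p)$-rounded} if its members are in $\class{r,p}$ and the
two algorithms can be computed from their indices.
\end{definition}

Since $A$ is closed, (R1) implies $f(A)\subseteq A$. For $p=\infty$ it says
exactly this. Rounded theories are decidable by (R2).

The most natural schemes are determined by their limit. Let $f$ be a rounding
map with range $S_\omega$, where $S$ is computable. Then $r_t=c_t\circ f$ is a
scheme with limit $f$. We call it \textbf{static}, and write $\class{f,p}$ for
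$\class{r,p}$.

\begin{proposition}\label{prop:static}
For a static scheme, and a theory satisfying \textup{(R1)}, condition
\textup{(R2)} holds if and only if we can decide whether a given spectrum meets
a given $S$-box.
\end{proposition}
\begin{proof}
From $f(A)\subseteq A$ we get $r_t(A)=c_t(A)\cap K_t^k$, and $c_t^{-1}(z)$ is
an $S$-box for each $z\in K_t^k$. This gives one direction. For the other,
absorb the tails of the box into $\phi$ by Lemma~\ref{lem:closed}, take $t$
above all its singletons, and look for a member of $r_t(A)$ that has the
prescribed values.\qed
\end{proof}

\begin{example}\label{ex:methods}
The first three items describe static methods, restricted to one-sorted
theories.
\begin{enumerate}
\item Let $f$ fix a computable set $S$ and send everything else to $\aleph_0$.
Then $\class{f,\infty}$ consists of the theories that are $S$-restricted,
$S$-decidable and infinitely decidable. These include the $S$-shiny and the
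$S$-final theories of~\cite{TZ}. Among decidable theories, $S=\emptyset$ gives
stable infiniteness and $S=\No$ gives computable spectra.
\item Let $f$ be the identity and $p$ non-principal. Then $\class{f,p}$
consists of the decidable theories with computable finite spectra whose
infinite spectra all belong to $p$. This is the ultrafilter case of
quasi-gentleness~\cite{POPL}.
\item Let $f$ send each odd number to its successor and fix everything else. A
decidable theory is in $\class{f,\infty}$ if a model of $\phi$ of odd size $n$
always yields one of size $n+1$, and we can decide which even or infinite sizes
are possible. The odd sizes may be undecidable.
\item Let $H$ be computably enumerable and undecidable. Let $r_t$ send every
$m>2t$ to $\aleph_0$, send $2n-1$ to $2n$ if $n\leq t$ is not enumerated in $H$
within $t$ steps, and fix everything else. This scheme is not static, as $S$ is
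undecidable.
\end{enumerate}
\end{example}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Function{Round}{$\phi_1,\dots,\phi_m,t$}
  \For{$u=t,t+1,\dots$}
    \State $O_u\gets\{z\in K_u^k: z\rho_i\in r_u(A_i)\text{ for all }i\}$
      \Comment{by (R2)}
    \State $I_u\gets\{y\in (K_u\cap V)^k: y\rho_i\in A_i\text{ for all }i\}$
      \Comment{by (R3)}
    \If{$r_t(I_u)=r_t(O_u)$} \Return $r_t(I_u)$ \EndIf
  \EndFor
\EndFunction
\end{algorithmic}
\caption{Computing $r_t(A)$, where $A$ is the join of the sets
$A_i=\spec_{\T_i}(\phi_i)$.}\label{alg:round}
\end{algorithm}

Algorithm~\ref{alg:round} approximates a join from inside and from outside
until the two approximations agree. If every $r_t$ is constantly $\aleph_0$, it
stops in its first round, and with Lemma~\ref{lem:fontaine} it becomes the
Nelson--Oppen procedure.

\begin{lemma}\label{lem:halts}
Let $A$ be the join of closed sets $A_i$ with $f(A_i)\subseteq A_i$. If
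$r_t(A)=r_t(A\cap V^k)$, then Algorithm~\ref{alg:round} halts and returns
$r_t(A)$.
\end{lemma}
\begin{proof}
We have $I_u\subseteq A$ and $r_u(A)\subseteq O_u$, so
$r_t(I_u)\subseteq r_t(A)\subseteq r_t(O_u)$. Hence any answer is correct. The
sets $I_u$ increase to $A\cap V^k$, so the first inclusion is an equality for
all large $u$.

Suppose that the second is proper for infinitely many $u$. Then there is a
$z\notin r_t(A)$ such that, for infinitely many $u$, $z=r_t(z^u)$ with
$z^u\in O_u$. Choose $x^{u,i}\in A_i$ with $r_u(x^{u,i})=z^u\rho_i$. Passing to
a subsequence, we may assume that $z^u\to w$, and that
$x^{u,i}\to x^i\in A_i$ for every $i$.

We claim that $r_u(x^{u,i})\to f(x^i)$. In a coordinate where $x^i$ is finite,
$x^{u,i}$ is eventually constant, and we use the definition of $f$. In a
coordinate where $x^i$ is infinite, we use $r_u(n)\geq n$. Therefore
$w\rho_i=f(x^i)\in A_i$ for every $i$, and $w\in A$. By continuity
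$r_t(w)=z$, a contradiction.\qed
\end{proof}

\begin{theorem}\label{thm:combination}
Every combination of $(r,p)$-rounded theories is $(r,p)$-rounded, and hence
decidable. Its algorithms can be computed from those of the components and the
maps $\rho_i$.
\end{theorem}
\begin{proof}
The three conditions pass to finite unions, so by Lemma~\ref{lem:fontaine} it
is enough to treat a join $A$ of spectra $A_i$. Condition (R3) is clear. For
(R1), note that $f(x)[u]\rho_i=f(x\rho_i)[u]$ and that $p$ is closed under
finite intersections. For (R2), take $x\in A$. By (R1) there is a $u\in V$ with
$f(x)[u]\in A$ and $r_t(u)=\aleph_0$. Then $f(x)[u]\in V^k$ and
$r_t(f(x)[u])=r_t(x)$. Hence $r_t(A)=r_t(A\cap V^k)$, and
Lemma~\ref{lem:halts} applies.\qed
\end{proof}

\section{Completeness of the Method}\label{sec:complete}

We now prove the converse of Theorem~\ref{thm:combination}. We first find the
limit and the end by compactness, and then construct the scheme.

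\subsection{The limit and the end}

In this subsection $\F$ is an arbitrary set of theories. A \textbf{constraint}
is either a lower bound $v\geq n$ with $n$ finite, or an expression
$A(v_1,\dots,v_k)$, where $A$ is a spectrum of a member of $\F$, given by a
formula. The variables range over $\K$. A \textbf{system} is a finite set of
constraints, and it is \textbf{strict} if no variable is repeated within a
constraint. Its \textbf{shape} records which theories are applied to which
variables, but not the formulas or the lower bounds. A set $D\subseteq\K^m$ is
\textbf{(strictly) definable} if it is the projection to $m$ variables of the
solution set of a (strict) system. Definable sets are closed, by compactness.

\begin{lemma}\label{lem:systems}
Solvability of a system reduces uniformly to satisfiability in a combination of
members of $\F$. This combination depends only on the shape of the system, and
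is strict if the system is.
\end{lemma}
\begin{proof}
Variables that occur only in lower bounds can be set to $\aleph_0$. Absorb the
other lower bounds by Lemma~\ref{lem:closed}, and apply
Lemma~\ref{lem:fontaine}.\qed
\end{proof}

Let $S$ be the set of $n\in\No$ such that $\{n\}$ is strictly definable. If a
strictly definable subset of $\K$ has a finite maximum $n$, then $n\in S$, as
we can add the bound $v\geq n$.

\begin{lemma}\label{lem:maximal}
Every nonempty strictly definable $D\subseteq\K^m$ meets $S_\omega^m$.
\end{lemma}
\begin{proof}
Being compact, $D$ has a lexicographically greatest element $y$. For $N\in\No$
let $D_N$ be the set of $x\in D$ with $x_j\geq\min(y_j,N)$ for all $j$. These
sets are strictly definable and compact, and they decrease to $\{y\}$. If $y_j$
is finite, then the open set $\{x:x_j=y_j\}$ contains some $D_N$. The $j$-th
projection of this $D_N$ is $\{y_j\}$, so $y_j\in S$.\qed
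\end{proof}

\begin{lemma}\label{lem:limit}
There is a rounding map $f$ with range $S_\omega$ such that $f(D)\subseteq D$
for every definable set $D$.
\end{lemma}
\begin{proof}
Take variables $v_{n,c}$ for $n\in\K$ and $c\in\mathbb{N}$. For every spectrum
or tail $A$, every $x\in A$ and all distinct $c_1,\dots,c_k$, impose the strict
constraint $A(v_{x_1,c_1},\dots,v_{x_k,c_k})$. The assignment $v_{n,c}=n$
satisfies all of them. By Lemma~\ref{lem:maximal}, any finitely many of them
have a solution with values in $S_\omega$. Since $S_\omega$ is compact and the
constraints are closed, Tychonoff's theorem gives one such solution to all of
them.

By a diagonal argument, choose $c(0)<c(1)<\cdots$ so that $v_{n,c(l)}$
converges for every $n$, and let $f(n)\in S_\omega$ be its limit. If $x\in A$,
then the tuples $(v_{x_1,c(l+1)},\dots,v_{x_k,c(l+k)})$ lie in $A$ and converge
to $f(x)$. So $f$ preserves all spectra and tails. It therefore maps solutions
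of any system to solutions, and preserves every definable set. Preserving the
tails gives $f(n)\geq n$, and preserving the definable singletons shows that
$f$ fixes $S$.\qed
\end{proof}

Fix such an $f$ for the rest of the section.

\begin{lemma}\label{lem:end}
One of the following holds.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Some definable $D\subseteq\K$ has $D\cap S_\omega=\{\aleph_0\}$. In this
case, a tuple $y\in S_\omega^k$ lies in a spectrum $A$ if and only if $A$ meets
the product whose $j$-th side is $\{y_j\}$ when $y_j$ is finite, and $D$
otherwise.
\item Every nonempty definable subset of $\K$ meets $S$. In this case, some
ultrafilter $p$ on $S_\omega$ contains $D\cap S$ for all definable
$D\ni\aleph_0$. Any such $p$ is non-principal, and with it all spectra satisfy
\textup{(R1)}.
\end{enumerate}
\end{lemma}
\begin{proof}
A nonempty definable $D\subseteq\K$ meets $S_\omega$, since it contains $f(D)$.
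This gives the dichotomy. In case (a), $y$ belongs to the product, and $f$
sends every point of the product to $y$. The claim follows from
$f(A)\subseteq A$.

In case (b), the definable sets containing $\aleph_0$ are closed under finite
intersections and include the tails. So $p$ exists and is non-principal. Let
$x\in A$ and $y=f(x)$. The set $\{u\in\K:y[u]\in A\}$ contains $\aleph_0$. It
is definable: put one variable in all infinite positions of $y$, and use the
definitions of the singletons for the other positions. So its intersection with
$S$ is in $p$.\qed
\end{proof}

\subsection{The scheme}

Now let $\F$ be a strictly combinable family. By Lemma~\ref{lem:systems},
solvability of strict systems is decidable. We can therefore enumerate $S$,
together with strict definitions of its singletons, by searching for strictly
definable sets that meet $[n,\aleph_0]$ and miss $[n+1,\aleph_0]$. It follows
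that we can decide whether a strictly definable set meets a given $S$-box.

Enumerate the spectra of all formulas of all members of $\F$ as
$A_0,A_1,\dots$, with $A_i\subseteq\K^{k_i}$. Two obstacles remain: the finite
sets $c_t(A_i)$ need not be computable, and we may never know that all of
$S\cap[1,t]$ has been enumerated. The next lemma overcomes both, by preparing
for every possible value of the sets $c_t(A_i)$.

\begin{lemma}\label{lem:retract}
Given $t$ and $C\subseteq S\cap[1,t]$, we can compute a set $C'$, with
$C\subseteq C'\subseteq S\cap[1,t]$, for which there exists a map
$g:[1,t]_\omega\to C'_\omega$ such that $g(n)\geq n$ for all $n$, $g$ fixes
$C'$ pointwise, and $g(c_t(A_i))\subseteq c_t(A_i)$ for all $i\leq t$.
\end{lemma}
\begin{proof}
We compute a set $C'$ for which $g$ has all these properties, except that it is
only required to fix $C$. If $C'=C$ we are done. Otherwise we repeat with $C'$
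in place of $C$, which can happen at most $t$ times.

Let $d=\max_{i\leq t}k_i$ and $M=(t+1)d$. Take variables $v_{n,c}$ for
$n\in[1,t]$ and $c\in[1,M]$. For $i\leq t$ and $z\in[1,t]_\omega^{k_i}$, we
define a strict system $\Theta_{i,z}$. For each choice of distinct
$c_1,\dots,c_{k_i}\in[1,M]$, it contains a constraint whose relation is $A_i$.
The $j$-th argument of this constraint is $v_{z_j,c_j}$ if $z_j$ is finite, and
is otherwise a fresh variable with lower bound $t+1$.

For each of the finitely many sets $\Gamma$ of such pairs $(i,z)$, let
$D_\Gamma$ be the set of tuples $(v_{n,c})$ defined by the following:
\begin{itemize}
\item the systems $\Theta_{i,z}$, for $(i,z)\in\Gamma$;
\item the bounds $v_{n,c}\geq n$;
\item the conditions $v_{n,c}\in\{n\}$, for $n\in C$.
\end{itemize}
This set is strictly definable, so we can decide whether it is empty. If it is
not, then by Lemma~\ref{lem:maximal} the set $c_t(D_\Gamma)$ has a point with
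all entries in $S_\omega$. We find such a point $w^\Gamma$ by enumerating $S$
and testing the $S$-boxes $c_t^{-1}(w)$. Let $C'$ consist of $C$ and the finite
entries of all the points $w^\Gamma$.

To see that $g$ exists, consider $\Gamma=\{(i,z):i\leq t,\ z\in c_t(A_i)\}$.
The assignment $v_{n,c}=n$ shows that $D_\Gamma\neq\emptyset$. For each $n$,
the $M$ entries $w^\Gamma_{n,c}$ take at most $t+1$ values, so some value is
taken at least $d$ times. Let $g(n)$ be such a value, and let
$g(\aleph_0)=\aleph_0$. Then $g(n)\geq n$, and $g$ fixes $C$. Given
$z\in c_t(A_i)$, we can choose distinct $c_1,\dots,c_{k_i}$ with
$w^\Gamma_{z_j,c_j}=g(z_j)$ whenever $z_j$ is finite. The corresponding
constraint of $\Theta_{i,z}$ provides an $x\in A_i$ with $c_t(x)=g(z)$.\qed
\end{proof}

\begin{lemma}\label{lem:scheme}
There is a rounding scheme $r$ with limit $f$ such that $r_t(A_i)$ can be
computed from $i$ and $t$.
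\end{lemma}
\begin{proof}
Let $S_0=\emptyset$. For $t\geq1$, apply Lemma~\ref{lem:retract} to the union
of $S_{t-1}$ and the numbers at most $t$ that are enumerated in $S$ within $t$
steps. Call the result $S_t$, and let $g_t$ be a map as in the lemma; $g_0$ is
the identity of $\{\aleph_0\}$. The sets $K_t=(S_t)_\omega$ increase to
$S_\omega$, and $K_t\subseteq[1,t]_\omega$. The finite sets
\[A_{i,t}=c_t(A_i)\cap K_t^{k_i}\]
can be computed by testing $S$-boxes.

There is a map $\pi_t:K_{t+1}\to K_t$ that satisfies $\pi_t(n)\geq n$, fixes
$K_t$ pointwise, and sends $A_{i,t+1}$ into $A_{i,t}$ for all $i\leq t$.
Indeed, the restriction of $g_t\circ c_t$ is one, because
$c_t\circ c_{t+1}=c_t$. These conditions involve only computable finite data,
so we can compute some such $\pi_t$ by exhaustive search. Define
\[r_t(n)=\pi_t\circ\pi_{t+1}\circ\dots\circ\pi_{u-1}(f(n)),\]
where $u\geq t$ is any index with $f(n)\in K_u$. The choice of $u$ does not
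matter, since $\pi_u$ fixes $K_u$. The map $r_t$ is a rounding map with range
$K_t$, and on $K_u$ it agrees with $\pi_t\circ\dots\circ\pi_{u-1}$. It follows
that $r$ is a rounding scheme with limit $f$.

We claim that $r_t(A_i)=A_{i,t}$ for $t\geq i$. If $x\in A_i$, then
$f(x)\in A_i$, so $f(x)\in A_{i,u}$ for all large $u$. Applying
$\pi_{u-1},\dots,\pi_t$ gives $r_t(x)\in A_{i,t}$. Conversely, let $x\in A_i$
with $c_t(x)\in K_t^{k_i}$. The entries of $x$ that are at most $t$ lie in
$K_t$, and $r_t$ fixes them. The other entries exceed every finite member of
$K_t$, and $r_t$ sends them to $\aleph_0$. So $c_t(x)=r_t(x)$, which proves the
claim. Finally, for $t<i$ we have $r_t(A_i)=r_t(A_{i,i})$.\qed
\end{proof}

\subsection{The converse theorem}

Say that a theory \textbf{has an infinite sort} if it is consistent and one of
its public sorts is infinite in all its models.

\begin{theorem}\label{thm:complete}
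A family is freely combinable if and only if it is uniformly $(r,p)$-rounded
for some rounding scheme $r$ and some end $p$ of $r$. If one of its members has
an infinite sort, this is also equivalent to being strictly combinable.
\end{theorem}
\begin{proof}
A uniformly rounded family is freely combinable by
Theorem~\ref{thm:combination}, and a freely combinable family is strictly
combinable. Suppose now that the family is freely combinable. Take $f$ and $r$
from Lemmas~\ref{lem:limit} and~\ref{lem:scheme}, so that (R2) holds uniformly.
We follow the cases of Lemma~\ref{lem:end}.

In case (a), take $p=\infty$. Then (R1) holds because $f$ preserves spectra.
Lemma~\ref{lem:end} turns each instance of (R3) into a system, whose
solvability is decidable by Lemma~\ref{lem:systems}.

In case (b), enumerate the definable subsets of $\K$ as $D_0,D_1,\dots$, and
build a set $W\subseteq S$ as follows. At step $j$, test whether $D_j$ has a
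member greater than all numbers chosen so far. If so, it has such a member in
$S$, which we find by search and add to $W$. The set $W$ is enumerated in
increasing order, so it is computable. It meets every definable set that
contains $\aleph_0$, so the ultrafilter $p$ of Lemma~\ref{lem:end} can be
chosen to contain $W$. Then $p$ is an end and (R1) holds. Condition (R3) holds
because the points of $S^k$ are $S$-boxes.

Finally, suppose that the family is only strictly combinable, but a member has
an infinite sort. Lemma~\ref{lem:scheme} still applies. The set
$D=\{\aleph_0\}$ is strictly definable, so we are in case (a), and the systems
used for (R3) are strict.\qed
\end{proof}

In particular, in the presence of arithmetic, identifying two sorts of one
theory never destroys decidability of a strictly combinable family. Without an
infinite sort it can (Example~\ref{ex:hypotheses}). The exact condition for
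strict combinability allows different sorts to simulate $\aleph_0$ by different
numbers.

\begin{proposition}\label{prop:strict}
A family is strictly combinable if and only if, for some scheme $r$, either it
is uniformly $(r,\infty)$-rounded, or the following holds. Conditions
\textup{(R2)} and \textup{(R3)} hold uniformly with $V=S$, and some ultrafilter
$q$ on $S^{\mathbb{N}}$ contains:
\begin{enumerate}
\item the set $\{u:u_j\geq n\}$, for all $j,n\in\mathbb{N}$;
\item for every spectrum $A$, every $x\in A$ and all distinct $j_1,\dots,j_k$,
the set of $u$ such that replacing each infinite entry $f(x)_l$ of $f(x)$ by
$u_{j_l}$ gives a point of $A$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first alternative is sufficient by Theorem~\ref{thm:combination}. In the
second, item~2 passes to strict joins. Together with item~1 it gives
$f(A)\subseteq A$ and $r_t(A)=r_t(A\cap S^k)$, so Lemma~\ref{lem:halts}
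applies.

Conversely, take $r$ from Lemma~\ref{lem:scheme}. If some strictly definable
$D$ has $D\cap S_\omega=\{\aleph_0\}$, we get the first alternative as in the
previous proof. Otherwise, every nonempty strictly definable subset of $\K$
meets $S$. Fixing one coordinate at a time, we see that every nonempty strictly
definable subset of $\K^m$ meets $S^m$. Any finitely many of the conditions in
items~1 and~2 describe, on the $m$ variables $u_j$ involved, a strictly
definable set that contains $(\aleph_0,\dots,\aleph_0)$. They therefore have a
common solution in $S$, and $q$ exists. Condition (R3) holds as before.\qed
\end{proof}

We close with two situations in which the criterion is especially simple. Let
$\T_{opt}$ be the theory of option types. It has two public sorts, and says
that a function is a bijection from the first onto the second minus one
constant.

\begin{corollary}
Suppose that a family contains $\T_{=1}$, $\T_{opt}$ and a theory with an
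infinite sort. It is freely combinable if and only if we can decide, uniformly
in the theory and the formula, whether a spectrum meets a given product of
tails and singletons $\{n\}$ with $n\in\K$.
\end{corollary}
\begin{proof}
The sizes of $\T_{opt}$ are the pairs $(n,n+1)$ and $(\aleph_0,\aleph_0)$. So
all such products are uniformly definable, which gives necessity. For
sufficiency, use Proposition~\ref{prop:static} and
Theorem~\ref{thm:combination}, with $f$ the identity and $p=\infty$.\qed
\end{proof}

The second corollary needs no uniformity assumption. It applies in particular
to decidable one-sorted theories that are finitely axiomatized, since their
finite models can be searched exhaustively.

\begin{corollary}
Let $\F$ be any set of decidable one-sorted theories with computable finite
spectra. All combinations of its members are decidable if and only if either
every member is infinitely decidable, or a single non-principal ultrafilter on
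$\K$ contains all their spectra that contain $\aleph_0$.
\end{corollary}
\begin{proof}
For sufficiency, apply Theorem~\ref{thm:combination} with $f$ the identity. For
necessity, apply Lemma~\ref{lem:end}. In case (a), $\aleph_0\in A$ if and only
if $A$ meets the fixed set $D$, which is decidable for each theory by
Lemma~\ref{lem:systems}. In case (b), take the ultrafilter on $\K$ generated by
$p$.\qed
\end{proof}

\section{Sharpness of the Method}\label{sec:sharp}

We now show that no rounding method can be enlarged, and then classify the
sharp methods described in the introduction.

\subsection{Test theories}

Let $B=(B_e)$ be a sequence of closed subsets of $\K^k$, with a computable
index set. The theory $\T[B]$ has $k$ sorts, all public, and a nullary
predicate $P_e$ for each index. Its axioms say that at most one $P_e$ is true,
and that $P_e$ forbids the size to lie in any $\No$-box disjoint from $B_e$.
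Then $\spec_{\T[B]}(P_e)=B_e$.

By splitting on the predicates and on the equalities between variables, we can
compute, for any formula, an expression of its spectrum as a finite union of
sets $\up a$ and $B_e\cap\up a$. The sets $\up a$ satisfy (R1)--(R3), with
$r_t(\up a)=K_t^k\cap\up a$. So $\T[B]$ is $(r,p)$-rounded whenever the sets
$B_e\cap\up a$ satisfy (R1)--(R3), uniformly in $e$ and $a$.

As in~\cite{POPL,TZ}, fix an undecidable set $U\subseteq\mathbb{N}$, and a
function $F:\mathbb{N}\to\K$ such that $n\leq F(e)$ is decidable for finite
$n$, but $F(e)=\aleph_0$ is not. The running time of the $e$-th Turing machine
is an example. Table~\ref{tab:test} lists our test theories.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\quad}p{4.4cm}@{\quad}p{5.3cm}}
\hline
Theory & Fixed parameters & Sets $B_e$\\
\hline
$\T_{cell}$ & none
 & $r_t^{-1}(z)$, for $t\in\mathbb{N}$ and $z\in K_t^k$\\
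$\T_{point}$ & none
 & $\{y\}$, for $t\in\mathbb{N}$ and $y\in(K_t\cap V)^k$\\
$\T_{jump}$ & $N\in\No$, and $x\in\K^k$ with $y=f(x)\neq x$
 & $L\cup\{x\}$ if $e\in U$, and $L$ otherwise, where
   $L=\{y[u]:u\in S_\omega,\ u\geq N\}$\\
$\T_{halt}$ & $y\in S_\omega^k\setminus S^k$, and a computable $W\subseteq S$
   with $W\in p$
 & $\{y[u]:u\in W_\omega,\ u\leq F(e)\}$\\
\hline
\end{tabular}
\vspace{2mm}
\caption{Test theories for $(r,p)$. The last exists only for non-principal
$p$.}\label{tab:test}
\end{table}

\begin{lemma}\label{lem:test}
The theories in Table~\ref{tab:test} are $(r,p)$-rounded.
\end{lemma}
\begin{proof}
All the listed sets are closed. We check their intersections with $\up a$. For
$\T_{point}$ the three conditions are immediate.

\emph{$\T_{cell}$.} If $x\geq a$, then for all large $u$ we have
$f(x)[u]\geq a$ and $r_t(f(x)[u])=r_t(x)$. This gives (R1). For $s\geq t$, the
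image of $r_t^{-1}(z)\cap\up a$ under $r_s$ is
$\{w\in K_s^k: r_t(w)=z,\ w\geq a\}$, and the images for smaller $s$ are
obtained from it. This gives (R2). Condition (R3) holds because $r_t$ is
computable on $S_\omega$.

\emph{$\T_{jump}$.} The set $L\cap\up a$ is empty or has the same form as $L$
with a possibly larger $N$, and we can compute which. It clearly satisfies (R1)
and (R3). It satisfies (R2) because
$r_t(S_\omega\cap[N,\aleph_0])=K_t\cap[N,\aleph_0]$. If $x\geq a$, then
$f(x)=y\in L\cap\up a$. So adding $x$ preserves (R1) and does not change the
images under the $r_t$. Nor does it affect (R3), since $x\notin S_\omega^k$.

\emph{$\T_{halt}$.} Intersecting with $\up a$ either empties the set or imposes
a computable lower bound $N$ on $u$. Condition (R3) holds because $V=S$. The
only possible point outside $S^k$ is $y$. It is present only if
$F(e)=\aleph_0$, and then (R1) follows from $W\in p$. For (R2), compute a
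$u^*\in W$ that exceeds $N$ and all finite members of $K_t$. Since
$r_t(y[u])=r_t(y)$ for all $u\geq u^*$, only the values $u\leq u^*$ need to be
inspected.\qed
\end{proof}

\subsection{Sharpness for rounding}

\begin{theorem}\label{thm:sharp}
$G(\class{r,p})=\class{r,p}$ for every scheme $r$ and end $p$ of $r$. This
remains true if $G$ and $\class{r,p}$ are restricted to one-sorted theories.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:combination} gives $\class{r,p}\subseteq G(\class{r,p})$.
Conversely, let $\T\in G(\class{r,p})$ have $k$ public sorts, and let
$A=\spec_\T(\phi)$. We use only test theories with $k$ sorts, combined with
$\T$ along the identity maps, so the argument also covers the one-sorted claim.
By Lemmas~\ref{lem:fontaine} and~\ref{lem:test}, for each test theory we can
decide, given $\phi$ and $e$, whether $A$ meets $B_e$. The theory $\T_{cell}$
then gives (R2), and $\T_{point}$ gives (R3).

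Next we show that $f(A)\subseteq A$. Suppose that $x\in A$ and
$y=f(x)\notin A$. As $A$ is closed, there is an $N$ such that $y[u]\notin A$
for all $u\geq N$. With these parameters in $\T_{jump}$, the set $A$ meets
$B_e$ if and only if $e\in U$, a contradiction. This proves (R1) for
$p=\infty$.

Let $p$ be non-principal, and let $W_0\in p$ be a computable subset of $S$.
Suppose that (R1) fails at $x\in A$, and let $y=f(x)\in A$. Then
$W=\{u\in W_0:y[u]\notin A\}$ belongs to $p$. It is computable by (R3), and $y$
must have an infinite entry. With these parameters in $\T_{halt}$, the set $A$
meets $B_e$ if and only if $F(e)=\aleph_0$, again a contradiction.\qed
\end{proof}

\subsection{Classifying sharp methods}

A set $X$ of theories \textbf{has a combination procedure} if each member can
be assigned a natural number, its \textbf{certificate}, so that one algorithm
decides every combination of members from their certificates, the maps $\rho_i$
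and the formula. In practice, a certificate is the code of a solver and of the
auxiliary algorithms that the method requires. Each $\class{r,p}$ has a
combination procedure, by Theorem~\ref{thm:combination}. Let
$S_X=\{n:\T_{=n}\in X\}$. For $X=\class{r,p}$, this is the set $S$ of the
scheme.

\begin{theorem}\label{thm:classification}
The following are equivalent for a set $X$ of decidable theories.
\begin{enumerate}
\item $G(X)=X$, $X$ is closed under combination and has a combination
procedure, and $S_X$ is computable.
\item $X=\class{f,p}$ for a static scheme with limit $f$, and an end $p$.
\end{enumerate}
This remains true if all theories and combinations are restricted to one sort.
\end{theorem}
\begin{proof}
Item~2 implies item~1 by Theorems~\ref{thm:combination} and~\ref{thm:sharp}.
Assume item~1; the argument is the same in the one-sorted setting. Take $S$ and
$f$ from Lemma~\ref{lem:limit} with $\F=X$. Let $p=\infty$ in case (a) of
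Lemma~\ref{lem:end}, and let $p$ be as given there in case (b). All members of
$X$ satisfy (R1). By Lemma~\ref{lem:systems}, solvability is decidable for
systems of any fixed shape.

Call a projection of a spectrum of $\T'$ to one coordinate a \emph{shadow} of
$\T'$. The intersection of a shadow with a tail is again a shadow. Since $X$ is
closed under combination, Lemma~\ref{lem:fontaine} shows that a decidable
one-sorted theory lies in $G(X)=X$ provided that, for each $\T'\in X$, we can
decide whether a given spectrum of it meets a given shadow of $\T'$. For a
fixed $n\in S$ we can decide whether $n$ lies in a shadow of $\T'$, using a
fixed definition of $\{n\}$. So $\T_{=n}\in X$. Hence $S=S_X$, which is
computable, and $p$ is an end of the static scheme of $f$.

For $\T'\in X$, let $J(\T')\subseteq S$ be the set of finite maxima of its
shadows. It is computably enumerable, together with the formulas that witness
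membership. We claim that finitely many of these sets cover $S$.

Suppose not. There are only countably many of them, say $J_0,J_1,\dots$. Since
$n\in J(\T_{=n})$, every finite union of them misses infinitely many members of
$S$. Choose $s_0<s_1<\cdots$ with
$s_j\in S\setminus(J_0\cup\dots\cup J_j)$. For
$Z\subseteq\{s_0,s_1,\dots\}$, let $\T_Z$ be the one-sorted theory, over the
empty signature, whose sizes are $S_\omega\setminus Z$. It has infinite models,
so it is decidable.

We show that $\T_Z\in X$. Given $\T'\in X$, the set $Z\cap J(\T')$ is finite,
so it is bounded by some $N$. We must decide whether a shadow $D$ of $\T'$
meets $S_\omega\setminus Z$. If $D$ meets $[N+1,\aleph_0]$ the answer is yes,
because $\max D$ is then $\aleph_0$ or a member of $J(\T')\setminus Z$.
Otherwise, it is enough to test the finitely many members of $S\setminus Z$
that are at most $N$.

So $X$ contains uncountably many theories $\T_Z$, and two of them, say $\T_Z$
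and $\T_{Z'}$, have the same certificate. Take $s$ in exactly one of $Z$ and
$Z'$. Exactly one of the two theories is consistent with $\T_{=s}$ on the same
sort, but the combination procedure gives the same answer for both. This
contradiction proves the claim.

By the claim, given $s\in S$ we can compute a definition of $\{s\}$, and these
definitions have only finitely many shapes. So, for each $\T\in X$, we can
decide whether a spectrum meets an $S$-box, which gives (R2) by
Proposition~\ref{prop:static}. It also gives (R3) in case (b). In case (a),
(R3) follows by using in addition a fixed definition of the set $D$ of
Lemma~\ref{lem:end}. Thus $X\subseteq\class{f,p}$, and
Theorem~\ref{thm:combination} gives $\class{f,p}\subseteq G(X)=X$.\qed
\end{proof}

\subsection{The parameters and hypotheses are needed}

Non-principal ends cannot be omitted from Theorem~\ref{thm:complete}. The
one-sorted theory $\T[B]$ with $B_e=[1,F(e)]$ is an instance of $\T_{halt}$,
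with $f$ the identity. It is thus freely combinable, but it is not infinitely
decidable. Nor can any of the methods with a principal end be omitted.

\begin{proposition}\label{prop:needed}
For every scheme $r$ there is a one-sorted theory $\T_r\in\class{r,\infty}$
such that, if $\T_r\in\class{r',p'}$, then $r'$ has the same limit as $r$ and
$\class{r',p'}=\class{r,\infty}$.
\end{proposition}
\begin{proof}
Let $\T_r=\T[B]$, where $B$ lists the sets of $\T_{cell}$ and $\T_{point}$, for
$k=1$ and $p=\infty$, and one more set for all $t,e\in\mathbb{N}$, $s\in K_t$
and $n\in\No$. This set is $\{s,n\}$ if $f(n)=s$ and $e\in U$, and is $\{s\}$
otherwise. As with $\T_{jump}$, adding $n$ affects none of (R1)--(R3). So
$\T_r\in\class{r,\infty}$.

Suppose that $\T_r\in\class{r',p'}$, and let $f'$ be the limit of $r'$. Since
$\{\aleph_0\}$ is a spectrum, $p'$ is principal. The other singletons show that
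$f'$ fixes $S$. For finite $n\notin S$, the spectrum $\{n,f(n)\}$ shows that
$f'(n)\in\{n,f(n)\}$. If $f'(n)=n$, then (R3) would decide $U$. Hence $f'=f$.

Every $\T\in\class{r',p'}$ therefore satisfies (R1) and (R3) for $(r,\infty)$.
It also satisfies (R2), because by Theorem~\ref{thm:combination} we can decide
its combination with one copy of $\T_r$ on each public sort, and so test the
sets $r_t^{-1}(z)$. Thus $\class{r',p'}\subseteq\class{r,\infty}$. Applying $G$
and Theorem~\ref{thm:sharp} gives the reverse inclusion.\qed
\end{proof}

For the scheme in item~4 of Example~\ref{ex:methods}, we get a single freely
combinable theory that lies in no static method. In particular, the
computability of $S_X$ cannot be dropped from
Theorem~\ref{thm:classification}.

\begin{example}\label{ex:hypotheses}
Two more hypotheses of Theorem~\ref{thm:complete} are needed.
\begin{enumerate}
\item \emph{There must be one algorithm for all combinations.} For $m\geq1$,
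take consecutive disjoint intervals $E_m$ with $m+1$ elements and least element
$b_m$. Let $B$ list the sets $E_m\setminus\{s\}$ for
$s\in E_m\setminus\{b_m\}$, and, for each $m$, the set that is $E_m$ if
$m\in U$ and $E_m\setminus\{b_m\}$ otherwise. An intersection of at most $c$ of
these sets inside $E_m$, with $m>c$, contains a number above $b_m$. So a
combination of $c$ copies of $\T[B]$ can be decided from finitely many bits of
$U$. But $m+1$ copies reveal whether $m\in U$, so $\T[B]$ is not freely
combinable.
\item \emph{The last claim needs an infinite sort.} Let $B$ list the sets
$[1,F(e)]\times\K$ and the set
$\{(m,n):m\neq n\}\cup\{(\aleph_0,\aleph_0)\}$. Consider a solvable strict
system built from these sets, with $l$ variables and lower bounds at most $a$.
It has a solution with values at most $a+l$: compress the finite values above
$a$, keeping their order, and give the infinite variables new distinct values.
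So $\T[B]$ is strictly combinable. Identifying the two sorts in the last set
defines $\{\aleph_0\}$, so $\T[B]$ is not freely combinable.
\end{enumerate}
\end{example}

\section{Conclusion and Future Work}\label{sec:conclusion}

A finite or computably indexed family of theories can be combined freely
exactly when its members are uniformly rounded with the same parameters. In
this setting there is no other method to look for: any procedure that handles
all combinations of such a family can be replaced by
Algorithm~\ref{alg:round}, and each rounding method is sharp.

Three questions remain. First, Theorem~\ref{thm:classification} does not list
the sharp methods with an undecidable $S_X$. If such a method has a combination
procedure, Theorem~\ref{thm:complete} covers each of its finite subsets, but we
do not describe how these fit together. Second, type constructors often share
their sorts only in an acyclic pattern, as in polite combination, and it would
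be valuable to have an exact criterion under that restriction. Third,
Algorithm~\ref{alg:round} terminates by a compactness argument, and we have no
bound on its running time.

\end{document}
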